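# Approximating Nonexpansive Mappings by W-Mappings of Projections That Keep the Fixed Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $T$ be a nonexpansive self-mapping of a closed convex subset of the unit ball of a Hilbert space, with $T0=0$. We approximate $T$ uniformly by W-mappings with weights at most $b$, generated by $n$ metric projections in a larger Hilbert space. If every projection must fix $0$, then in dimension at least three the worst-case error has the exact order $\delta=n^{-1/2}+(1-b)^{1/3}$. At the cost of a factor $\log(2+1/\delta)$, the common fixed point set can be made equal to $Fix(T)$. The lower bound also holds for CQ operators of split feasibility problems solved by $0$, with step sizes at most $1/\|A\|^2$.**

***Index Terms*—W-mapping, Metric projection, Common fixed point, Split feasibility problem, CQ method, Uniform approximation**

## I. Introduction

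Let $C$ and $Q$ be nonempty closed convex subsets of two real Hilbert spaces, and let $A$ be a bounded linear operator between these spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. In 2002, Byrne [2] treated it by iterating the CQ operator
$$P_C(I-\lambda A^*(I-P_Q)A). \tag{1}$$

Given nonexpansive mappings $S_1,\dots,S_n$ and weights $\xi_k\in(0,1]$, the W-mapping $W_n$ is defined by
$$u_{n+1}=I,\qquad u_k=(1-\xi_k)I+\xi_kS_ku_{k+1},\qquad W_n=u_1. \tag{2}$$
Unit weights give the product $S_1\cdots S_n$. Shimoji and Takahashi [3] proved that, if an infinite family has a common fixed point and $\xi_k\le b<1$, then $W=\lim W_n$ exists pointwise and $Fix(W)=\bigcap_k Fix(S_k)$.

In 2014, Deepho, Kumam and Kumam [4] combined a regularized extragradient version of (1) with (2) to find a solution of the SFP in $\bigcap_kFix(S_k)$. Half of their method is built from projections, and the other half from arbitrary nonexpansive mappings. Their final corollary replaces $W_n$ by one such mapping. We ask about the reverse substitution.

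*Can an arbitrary nonexpansive mapping be replaced, up to a small error, by a W-mapping of metric projections with the same fixed points? How does the error depend on the depth $n$ and on the bound $b$?*

Several earlier works are related. Products of linear projections were studied by Oikhberg [5]. In 1985, Alexander [6] joined a configuration $x$ to its nonexpansive image $Tx$ by the contracting path
$$\Big(\tfrac{x+Tx}{2}+\cos t\,\tfrac{x-Tx}{2},\ \ \sin t\,\tfrac{x-Tx}{2}\Big),\qquad 0\le t\le\pi. \tag{3}$$
Cheng, Tan and Zheng [7] used rigid subconfigurations to show that such paths may need twice the dimension.

The closest results come from neural network theory. In 2026, Goujon [8] approximated nonexpansive mappings between Euclidean spaces by chains of $J$ proximal mappings, with a shrinking factor $\cos^J(\pi/2J)$. He approximated each link by anchored iterations of half-space projections. Murari, Furuya and Schönlieb [9] proved density for several nonexpansive architectures. To our knowledge, these results do not require the factors to keep the fixed points of the target, whereas the theory of W-mappings rests on common fixed points.

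We show that this requirement changes the order of approximation. Without it, an error $O(n^{-1}+(1-b)^{1/2})$ is attainable (Remark 10). With one prescribed fixed point, the worst-case error in dimension at least three has the exact order
$$\delta=\delta(n,b)=n^{-1/2}+(1-b)^{1/3}. \tag{4}$$
The whole fixed point set can be kept at an additional logarithmic cost. All errors are measured on subsets of the unit ball, and the projections may act in a larger Hilbert space. Some enlargement is necessary, since W-mappings of projections on $\mathbb R$ are nondecreasing.

For the upper bound we push points along (3) by projecting onto a moving convex set, as in Moreau's catching-up scheme [10]. The new ingredient is a small, rapidly rotating auxiliary coordinate, which makes the motion normal to convex sets containing the fixed points. The lower bound comes from a square antiprism in $\mathbb R^3$.

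## II. Preliminaries

All Hilbert spaces are real, and the first factor of a product is identified with a subspace of that product. We write $s\lesssim t$ if $s\le ct$ for an absolute constant $c$. When two points $x,y$ are understood, $[g]$ denotes $g(x)-g(y)$.

**Proposition 1.** *[11] Let $K$ be nonempty, closed and convex. Then $P_K$ is nonexpansive, and $v=P_Ku$ if and only if $v\in K$ and $\langle u-v,v-z\rangle\ge0$ for all $z\in K$.*

**Proposition 2.** *[11] Let $H$ be a Hilbert space.*

(i) *(Kirszbraun) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(ii) *(Minty) A mapping $d:H\to H$ is firmly nonexpansive, that is, $\langle[d],x-y\rangle\ge\|[d]\|^2$, if and only if $d=(I+M)^{-1}$ with $M$ maximal monotone.*

(iii) *(Rockafellar) The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*

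Suppose that $S_k=P_{K_k}$ in (2). Put
$$v_k=P_{K_k}u_{k+1},\qquad \nu_k=u_{k+1}-v_k,\qquad \omega_k=\xi_1\cdots\xi_k,\qquad\omega_0=1,$$
$$\Delta_k=\|x-y\|^2-\|[u_k]\|^2,\qquad a_m(x,y)=\sum_{k=1}^m\omega_k\langle\nu_k(x),v_k(x)-v_k(y)\rangle .$$
Both $\Delta_k$ and $a_m$ are nonnegative by Proposition 1.

**Lemma 3.** *For $0\le m\le n$,*
$$\Delta_1=\omega_m\Delta_{m+1}+2a_m(x,y)+2a_m(y,x)+\sum_{k=1}^m\omega_k\big(\|[\nu_k]\|^2+(1-\xi_k)\|[I-v_k]\|^2\big). \tag{5}$$
*For $1\le k\le n$,*
$$0\le\omega_k\big(\|x-y\|^2-\|[v_k]\|^2\big)\le\Delta_1. \tag{6}$$
*If $\bigcap_kK_k\ne\emptyset$, then $Fix(W_n)=\bigcap_kK_k$.*

*Proof:* Expanding squares gives
$$\Delta_k=\xi_k\big(\|x-y\|^2-\|[v_k]\|^2\big)+\xi_k(1-\xi_k)\|[I-v_k]\|^2,$$
$$\|x-y\|^2-\|[v_k]\|^2=\Delta_{k+1}+2\langle[\nu_k],[v_k]\rangle+\|[\nu_k]\|^2 .$$
Iterating these identities gives (5). The first one and $\omega_{k-1}\Delta_k\le\Delta_1$ give (6).

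If $W_nx=x$ and $y\in\bigcap_kK_k$, then $\Delta_1=0$, so every $\nu_k(x)$ vanishes. Descending from $k=n$, we obtain $x=v_k(x)\in K_k$ for all $k$. The reverse inclusion is clear. ■

We write $Y_{\mathbb C}=Y+iY$ for the real Hilbert space $Y\times Y$ with its natural multiplication by complex numbers.

**Lemma 4.** *For each integer $N\ge3$ there is $\eta=\eta_N>0$, with $N^{-1/2}\le\eta^2\lesssim N^{-1/2}$, that has the following property.*

*Let $Y,E$ be Hilbert spaces, let $F\subset Y$ be nonempty, and let $D$ be a set. Given $v,v':D\to Y$ and $\phi,\psi:D\to E$, put*
$$s=\tfrac12(v+v'),\quad d=\tfrac12(v-v'),\quad h=\phi+i\psi,\quad \ell(x,y)=\langle d(x),s(x)-s(y)\rangle .$$
*Assume that, for all $x,y\in D$ and $p\in F$,*
$$\|v'(x)-p\|\le\|v(x)-p\|, \tag{7}$$
$$\ell(x,y)-\langle\phi(x),\psi(y)\rangle+\langle\phi(y),\psi(x)\rangle\ge0. \tag{8}$$
*Then there are closed convex sets $L_1,\dots,L_N\subset Y_{\mathbb C}\times E_{\mathbb C}$, all containing $F$ and with $L_N=Y$, such that*
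$$\|P_{L_N}\cdots P_{L_1}(v(x),\eta h(x))-v'(x)\|\lesssim\|d(x)\|/N\qquad(x\in D).$$

*Proof:* Put $\theta=\tan(\pi/N)$ and $z_k=\sec^{N-k}(\pi/N)\,e^{ik\pi/N}$ for $0\le k\le N$. Then
$$z_N=-1,\quad z_{k-1}=(1-i\theta)z_k,\quad 0\le\operatorname{Im}z_k\lesssim1,\quad |z_0-1|\lesssim1/N.$$
Starting from $\zeta_N\in\mathbb C$ with $|\zeta_N|^2=N^{-1/2}$, define
$$\tau_k=\theta\operatorname{Im}z_k/|\zeta_k|^2,\qquad\zeta_{k-1}=(1+i\tau_k)\zeta_k .$$
We have
$$0\le|\zeta_{k-1}|^2-|\zeta_k|^2=\theta^2(\operatorname{Im}z_k)^2/|\zeta_k|^2\lesssim N^{-3/2}.$$
Thus $\eta=|\zeta_0|$ has the stated size. Choose the argument of $\zeta_N$ so that $\zeta_0=\eta$.

Let $V_k=(s+z_kd,\ \zeta_kh)$. Then $V_{k-1}-V_k=(-i\theta z_kd,\ i\tau_k\zeta_kh)$. The vectors $iz_kd(x)$ and $z_kd(y)$ are orthogonal for all $x,y$, and
$$\langle ih(x),h(y)\rangle=\langle\phi(x),\psi(y)\rangle-\langle\phi(y),\psi(x)\rangle .$$
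Consequently, $\langle V_{k-1}(x)-V_k(x),V_k(x)-V_k(y)\rangle$ equals $\theta\operatorname{Im}z_k$ times the left side of (8). For $p\in F$, (7) gives
$$\langle V_{k-1}(x)-V_k(x),V_k(x)-p\rangle=\theta\operatorname{Im}z_k\,\langle d(x),s(x)-p\rangle\ge0 .$$

For $k<N$, let $L_k$ be the closed convex hull of $V_k(D)\cup F$. Proposition 1 shows that $P_{L_k}V_{k-1}=V_k$. Since $\operatorname{Re}z_{N-1}=-1$, we also have $P_YV_{N-1}=v'$. Finally, $V_0$ differs from $(v,\eta h)$ by $(z_0-1)d$, and the product of the projections is nonexpansive. ■

For $a\in\{\frac14,\frac12,\frac34\}$ and $r>0$, regard $e^a_r(t)=(rt)^ae^{-rt}$ as an element of $L^2((0,\infty),dt/t)$.

**Lemma 5.** *We have $\|e_r^a\|\lesssim1$ and*
$$\langle r^{-a}e_r^a,\ R^ae_R^{1-a}\rangle=\frac{R}{r+R}\qquad(r,R>0). \tag{9}$$
*If $r\le R$, $|\gamma|\le1$, and $g,g'$ lie in a Hilbert space, then*
$$\|R^\gamma e_R^a\otimes g'-r^\gamma e_r^a\otimes g\|\lesssim R^\gamma\|g'-g\|+\max\{r^\gamma,R^\gamma\}\,\|g\|\,\frac{R-r}{R}. \tag{10}$$

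*Proof:* Direct integration gives (9). In the variable $\log t$, the function $e_r^a$ is a translate by $\log r$ of a fixed square integrable function with square integrable derivative. Hence its norm does not depend on $r$, and
$$\|e_R^a-e_r^a\|\lesssim\min\{1,\log(R/r)\}\lesssim1-r/R.$$
Together with $1-(r/R)^{|\gamma|}\le1-r/R$, this gives (10). ■

## III. Main results

In this section $n\ge1$, $b\in(0,1]$, and $\delta$ is given by (4).

**Theorem 6.** *Let $C$ be a closed convex subset of the closed unit ball of a Hilbert space $H$, with $0\in C$. Let $T:C\to C$ be nonexpansive with $T0=0$. For each of the following conclusions, there are a Hilbert space $X\supset H$, closed convex sets $K_1,\dots,K_n\subset X$ and weights $\xi_k\in(0,b]$ for which the W-mapping of $P_{K_1},\dots,P_{K_n}$ maps $C$ into $C$ and satisfies that conclusion:*

(i) *$0\in\bigcap_kK_k$ and $\sup_{x\in C}\|W_nx-Tx\|\lesssim\delta$;*

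(ii) *$\bigcap_kK_k=Fix(W_n)=Fix(T)$ and $\sup_{x\in C}\|W_nx-Tx\|\lesssim\delta\log(2+1/\delta)$.*

*Proof:* Taking every $K_k=Fix(T)$ gives an error of at most $2$. We may therefore assume that $\delta$ is smaller than a suitable absolute constant. Put $N=\lfloor\delta^{-2}/3\rfloor$, $\eta=\eta_N$ and $\sigma=\eta^2$. Then
$$2N+1\le n,\qquad N(1-b)\le\delta,\qquad \delta\le\sigma\lesssim\delta. \tag{11}$$

In case (i), let $F=\{0\}$, $D=C\setminus\{0\}$ and $\rho(x)=\|x\|$. The omitted point $0$ will be fixed by all our projections. In case (ii), let $F=Fix(T)$, $D=C$ and $\rho(x)=\frac12\|x-Tx\|+\sigma$. In both cases put
$$s=\tfrac12(I+T),\quad d=\tfrac12(I-T),\quad\mu=\langle d,s\rangle,\quad\ell(x,y)=\mu(x)-\langle d(x),s(y)\rangle.$$
The mappings $s$ and $d$ are nonexpansive and vanish at $0$. Moreover,
$$\ell(x,y)+\ell(y,x)=\tfrac14\big(\|x-y\|^2-\|[T]\|^2\big)\ge0. \tag{12}$$
In estimates involving two points, we order them so that $r:=\rho(x)\le R:=\rho(y)$.

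**Step 1.** We construct $h=\phi+i\psi$ satisfying (8).

In case (i), let
$$\phi=\big(-\rho^{-1/4}e_\rho^{1/4}\otimes d,\ \ \rho^{-3/4}\mu\,e_\rho^{3/4}\big),\qquad\psi=\big(\rho^{1/4}e_\rho^{3/4}\otimes s,\ \ \rho^{3/4}e_\rho^{1/4}\big).$$
In case (ii), let
$$\phi=\rho^{-1/2}e_\rho^{1/2}\otimes(-d,\mu),\qquad\psi=\rho^{1/2}e_\rho^{1/2}\otimes(s,1).$$
In both cases, (9) gives, for all $x,y\in D$,
$$\langle\phi(x),\psi(y)\rangle=\frac{\rho(y)}{\rho(x)+\rho(y)}\,\ell(x,y).$$
The left side of (8) is therefore $\rho(x)(\ell(x,y)+\ell(y,x))/(\rho(x)+\rho(y))$, which is nonnegative by (12).

In case (i), we have $\|d(x)\|,\|s(x)\|\le r$, $|\mu(x)|\le r^2$, $|[\mu]|\le2R\|x-y\|$ and $R-r\le\|x-y\|$. Applying Lemma 5 to the four components yields
$$\|h\|^2\lesssim\rho^{3/2},\qquad\|[h]\|^2\lesssim R^{-1/2}\|x-y\|^2. \tag{13}$$

In case (ii), we have $|\mu(x)|\le\|d(x)\|\le r$, $|[\mu]|\le\|[d]\|+r\|x-y\|$ and $R-r\le\|[d]\|$. Also, since $\|x-y\|\le2$,
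$$R^{1/2}\|x-y\|\le r^{1/2}\|x-y\|+2R^{-1/2}\|[d]\|.$$
Lemma 5 now yields
$$\|h\|^2\lesssim\rho,\qquad\|[h]\|^2\lesssim R^{-1}\|[d]\|^2+r\|x-y\|^2. \tag{14}$$
In particular, $\|h\|\lesssim1$ in both cases.

**Step 2.** We find $G:D\to H$ and $\Lambda\ge1$ such that, for $x,y\in D$ and $p\in F$,
$$\|Gx\|\le\Lambda,\qquad\|[h]\|^2\le2\langle[G],x-y\rangle,\qquad\|h(x)\|^2\le2\langle Gx,x-p\rangle+\Lambda^2\sigma. \tag{15}$$
Here $\Lambda\lesssim1$ in case (i), and $\Lambda\lesssim\log(1/\delta)$ in case (ii).

In case (i), let $G_0x=x/\|x\|^{1/2}$. Its derivative at $z\ne0$ is symmetric and at least $\frac12\|z\|^{-1/2}I$. Integration along the segment from $x$ to $y$ gives
$$\langle[G_0],x-y\rangle\ge\tfrac12R^{-1/2}\|x-y\|^2.$$
Also, $\langle G_0x,x\rangle=\rho(x)^{3/2}$. By (13), an absolute multiple of $G_0$ satisfies (15).

In case (ii), let $\mathcal T=\{1,\frac12,\dots,2^{-J}\}$, where $J$ is the least integer with $2^{-J}\le\sigma$. For each $t\in\mathcal T$ we define two monotone mappings that vanish on $F$.

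First, extend $d$ to the firmly nonexpansive mapping $\frac12(I-TP_C)=(I+M)^{-1}$ on $H$. Let $\mathcal N_t$ be the normal cone operator of the closed ball of radius $t$ about $0$. Since $0\in\operatorname{dom}M$, Proposition 2 shows that
$$d_t=(I+M+\mathcal N_t)^{-1}$$
is firmly nonexpansive on $H$. It satisfies $\|d_t\|\le t$, and $d_t(z)=d(z)$ whenever $\|d(z)\|\le t$.

Second, consider the convex function
$$\chi_t(z)=\max\{0,\ \operatorname{dist}(z,F)+t(\|z\|^2-1)\},$$
which vanishes on $F$. For $z\in C$, select the subgradient
$$g_t(z)=\begin{cases}\dfrac{z-P_Fz}{\|z-P_Fz\|}+2tz&\text{if }\chi_t(z)>0,\\[1mm]0&\text{otherwise.}\end{cases}$$
Then $\|g_t\|\le3$. If both $x$ and $y$ are at distance greater than $t$ from $F$, then $\langle[g_t],x-y\rangle\ge2t\|x-y\|^2$.

Define
$$G_0=2\sigma I+\sum_{t\in\mathcal T}(t^{-1}d_t+g_t),$$
so that $\|G_0\|\lesssim\log(1/\delta)$ on $C$. We claim that
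$$\langle[G_0],x-y\rangle\ge\frac{\|[d]\|^2}{2R}+r\|x-y\|^2. \tag{16}$$

Every summand of $G_0$ is monotone. The least $t\in\mathcal T$ with $t\ge\|d(y)\|$ satisfies $t\le2R$, and $t^{-1}d_t$ supplies the first term of (16).

If $\|d(x)\|\le\sigma$, then $2\sigma I$ supplies the second term. Otherwise, take the largest $t\in\mathcal T$ with $t<\|d(x)\|$, so that $2t\ge\|d(x)\|$. Since $\operatorname{dist}(\cdot,F)\ge\|d(\cdot)\|$, both points are at distance greater than $t$ from $F$. Hence $2\sigma I+g_t$ supplies the second term. This proves (16).

For $p\in F$ and $t=2^{-J}$, we have $\langle g_t(x),x-p\rangle\ge\chi_t(x)\ge\|d(x)\|-\sigma$. Moreover, $\langle2\sigma x,x-p\rangle\ge-\sigma/2$, and the other summands contribute nonnegative amounts. Thus
$$\langle G_0x,x-p\rangle\ge\rho(x)-3\sigma.$$
Together with (14) and (16), this gives (15) for an absolute multiple of $G_0$.

**Step 3.** We use $N$ projections to carry $x$ close to $(x,\eta h(x))$.

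Since $\delta$ is small, $\Lambda\sigma\le1$. Let $E_{\mathbb C}$ be the space in which $h$ takes its values. In $Y=H\times E_{\mathbb C}\times\mathbb R$, put
$$v(x)=(x+\sigma Gx,\ 0,\ \Lambda\sigma),\qquad v'(x)=(x,\ \eta h(x),\ 0).$$
By (15), condition (7) holds and $\|[v']\|\le\|[v]\|$. Denote the corresponding objects of Lemma 4 by $s_1,d_1,\ell_1$. As in (12), $\ell_1(x,y)+\ell_1(y,x)\ge0$. A direct calculation gives
$$\langle d_1(x),s_1(y)\rangle=\Lambda\sigma\langle\tilde d(x),\tilde s(y)\rangle,$$
where
$$\tilde d=\frac{(G,\,-h,\,\Lambda)}{2\Lambda},\qquad\tilde s=\Big(I+\frac\sigma2G,\ \frac h2,\ \frac{\Lambda\sigma}2\Big)$$
have norms $\lesssim1$. Set
$$\phi_1=\sqrt{\Lambda\sigma/2}\,\big(-\tilde d,\langle\tilde d,\tilde s\rangle\big),\qquad\psi_1=\sqrt{\Lambda\sigma/2}\,(\tilde s,1).$$
Then $\langle\phi_1(x),\psi_1(y)\rangle=\frac12\ell_1(x,y)$, so (8) holds for these data.

The starting point $(v(x),\eta(\phi_1+i\psi_1)(x))$ of Lemma 4 lies within $O(\Lambda\sigma)$ of $x$. By nonexpansiveness, the resulting $N$ projections carry $x$ itself to within $O(\Lambda\sigma+1/N)$ of $(x,\eta h(x))$. All their sets contain $F$.

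**Step 4.** We assemble the W-mapping.

By Step 1, Lemma 4 also applies to $Y=H$, $v=I$, $v'=T$ and $h$. It gives $N$ further sets containing $F$, whose projections carry $(x,\eta h(x))$ to within $O(1/N)$ of $Tx$. Replace the last set $H$ by $C$. This does not increase the error, because $P_C=P_CP_H$ and $Tx\in C$.

Place both constructions in one Hilbert space $X$ in which they share the subspace $H\times E_{\mathbb C}$. Number the $2N$ sets in reverse order of application. Then $K_1=C$ and
$$\|P_{K_1}\cdots P_{K_{2N}}x-Tx\|\lesssim\Lambda\delta\qquad(x\in C).$$
Give these sets the weight $b$. Let $K_{2N+1}=F$ have the weight $\min\{b,\delta\}$, and let all remaining sets equal $X$, with weight $b$.

Every set contains $0$, so $\|v_k(x)\|\le1$ for $x\in C$. Hence $\|u_{2N+1}(x)-x\|\le2\delta$, and $\|u_k(x)-P_{K_k}u_{k+1}(x)\|\le2(1-b)$ for $k\le2N$. By (11),
$$\|W_nx-Tx\|\lesssim\Lambda\delta+\delta+N(1-b)\lesssim\Lambda\delta .$$
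Finally, $K_1=C$ gives $W_n(C)\subset C$, and Lemma 3 gives $Fix(W_n)=\bigcap_kK_k=F$. ■

**Theorem 7.** *There are a nonexpansive self-mapping $T$ of the closed unit ball of $\mathbb R^3$ with $T0=0$, and a nine-point subset $Z$ of that ball, with the following property. Let $X\supset\mathbb R^3$ be any Hilbert space, let $K_1,\dots,K_n\subset X$ be closed convex sets containing $0$, and let $\xi_k\in(0,b]$. Then the W-mapping of $P_{K_1},\dots,P_{K_n}$ satisfies*
$$\max_{x\in Z}\|W_nx-Tx\|\gtrsim n^{-1/2}+(1-b)^{1/3}.$$

*Proof:* **Step 1.** We define $T$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $j$ modulo $8$, put
$$q_j=\begin{cases}(e^{ij\pi/4},\,0)&j\text{ even},\\(e^{ij\pi/4},\,2^{3/4})&j\text{ odd},\end{cases}\qquad q_j'=\big((-1)^je^{ij\pi/4},\,0\big).$$
The difference $\|q_j-q_l\|^2-\|q_j'-q_l'\|^2$ vanishes if $j-l$ is even. If $j-l$ is odd, it equals $2\sqrt2-4\cos((j-l)\pi/4)$. Thus it is $4\sqrt2$ when $j-l\equiv\pm3$, and zero otherwise. (This is the slack pattern of the CHSH inequality [12].)

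Put
$$p_j=\tfrac13\big(q_j-\tfrac12(q_0+q_1)\big),\qquad p_j'=\tfrac13\big(q_j'-\tfrac12(q_0'+q_1')\big).$$
By Proposition 2(i), there is a nonexpansive $T:\mathbb R^3\to\mathbb R^3$ with $Tp_j=p_j'$. It preserves the distance between $p_0$ and $p_1$, so it sends their midpoint to the midpoint of their images. Hence $T0=0$, and $T$ maps the unit ball into itself. This ball contains $Z=\{0,p_0,\dots,p_7\}$.

Call a pair in $Z$ a *bar* if $T$ preserves its distance. The bars connect $Z$. In each of the affine relations
$$p_0+p_1-2\cdot0=0,\qquad p_0+p_4-p_2-p_6=0,\qquad p_1+p_5-p_3-p_7=0, \tag{17}$$
any two of the points involved form a bar. On the other hand, $T$ decreases $\|p_3-p_6\|^2$ by $4\sqrt2/9>1/2$.

**Step 2.** We record what the bars imply.

Let $\varepsilon=\max_{x\in Z}\|W_nx-Tx\|$. We may assume that $\varepsilon$ is smaller than a suitable absolute constant. For $x\in Z$, all $u_k(x)$ and $v_k(x)$ lie in the unit ball.

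For a bar, $\Delta_1\le8\varepsilon$. Hence (5) gives
$$a_m(x,y)\lesssim\varepsilon\qquad\text{for every bar }\{x,y\}\text{ and every }m. \tag{18}$$
The last sum in (5) is also $O(\varepsilon)$ for bars. Since $\nu_k(0)=v_k(0)=0$, the triangle inequality along a chain of bars starting at $0$ gives
$$\sum_{k=1}^n\omega_k\big(\|\nu_k(x)\|^2+(1-\xi_k)\|x-v_k(x)\|^2\big)\lesssim\varepsilon\qquad(x\in Z). \tag{19}$$

**Step 3.** Write any of the relations (17) as $\sum_jc_jz_j=0$, where $\sum_jc_j=0$. We show that
$$\Big|\sum_jc_ja_m(z_j,y)\Big|\lesssim\gamma_m:=\sqrt\varepsilon+\varepsilon\sqrt m\qquad(y\in Z,\ 1\le m\le n). \tag{20}$$

For a mapping $g$, put $Lg=\sum_jc_jg(z_j)$. Then
$$\|Lg\|^2=-\tfrac12\sum_{j,l}c_jc_l\|g(z_j)-g(z_l)\|^2.$$
Compare $g=v_k$ with $g=I$, for which $LI=0$. By (6), $\omega_k\|Lv_k\|^2\lesssim\varepsilon$. Thus the vectors $E_k=\omega_kLv_k$ satisfy $\|E_k\|\lesssim\sqrt{\varepsilon\omega_k}$. Put $E_{n+1}=0$. Since $Lu_k=\xi_kLv_k$, we have $\omega_kL\nu_k=E_{k+1}-E_k$.

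With $w_k=v_k(z_1)-v_k(y)$, the definition of $a_m$ gives
$$\sum_jc_ja_m(z_j,y)=\sum_jc_ja_m(z_j,z_1)+\sum_{k=1}^m\langle E_{k+1}-E_k,w_k\rangle .$$
The first sum on the right is $O(\varepsilon)$ by (18). Summation by parts turns the second into
$$\langle E_{m+1},w_m\rangle-\langle E_1,w_1\rangle+\sum_{k=2}^m\langle E_k,w_{k-1}-w_k\rangle. \tag{21}$$
The two boundary terms are $O(\sqrt\varepsilon)$. From $v_{k-1}-v_k=(1-\xi_k)(I-v_k)-\nu_{k-1}$, the inequality $\omega_k\le\omega_{k-1}$ and (19), we obtain
$$\sum_{k=2}^m\omega_k\|w_{k-1}-w_k\|^2\lesssim\varepsilon.$$
By the Cauchy–Schwarz inequality, the last sum in (21) is $O(\varepsilon\sqrt m)$. This proves (20).

**Step 4.** We show that $p_3$ and $p_6$ can approach each other only slowly.

Recall that $a_m\ge0$ and $a_m(0,y)=0$. The first relation in (17) gives $a_m(p_0,y),\,a_m(p_1,y)\lesssim\gamma_m$ for every $y\in Z$. The other two give
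$$a_m(p_6,p_3)\le a_m(p_0,p_3)+a_m(p_4,p_3)+O(\gamma_m)\lesssim\gamma_m,$$
$$a_m(p_3,p_6)\le a_m(p_1,p_6)+a_m(p_5,p_6)+O(\gamma_m)\lesssim\gamma_m,$$
because $\{p_4,p_3\}$ and $\{p_5,p_6\}$ are bars. From now on let $(x,y)=(p_3,p_6)$. By (5) and (19),
$$\Delta_1-\omega_m\Delta_{m+1}\lesssim\sqrt\varepsilon+\varepsilon\sqrt m\qquad(1\le m\le n). \tag{22}$$

**Step 5.** We derive both bounds.

Since $\varepsilon$ is small, $\Delta_1\ge1/2$, whereas $\Delta_{n+1}=0$. Let $m\in\{1,\dots,n\}$ be the least index with $\omega_m\Delta_{m+1}\le1/4$. Then (22) gives
$$m\varepsilon^2\gtrsim1. \tag{23}$$
In particular, $\varepsilon\gtrsim n^{-1/2}$.

For $1\le k\le m$, the choice of $m$ gives
$$\tfrac14<\omega_{k-1}\Delta_k\le4\omega_{k-1}\|[I-u_k]\|=4\omega_k\|[I-v_k]\|.$$
Since $\omega_k\le1$, it follows that $\omega_k\|[I-v_k]\|^2\gtrsim1$. By (19),
$$\sum_{k=1}^m(1-\xi_k)\lesssim\varepsilon. \tag{24}$$
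Thus $m(1-b)\lesssim\varepsilon$, and (23) yields $1-b\lesssim\varepsilon^3$. ■

Composing this example with the orthogonal projection onto a three-dimensional subspace, we obtain the exact order.

**Corollary 8.** *Let $B$ be the closed unit ball of a Hilbert space $H$ with $\dim H\ge3$. Then*
$$\delta\ \lesssim\ \sup_T\ \inf_{W_n}\ \sup_{x\in B}\|W_nx-Tx\|\ \lesssim\ \delta.$$
*Here $T$ ranges over the nonexpansive self-mappings of $B$ that fix $0$. The infimum is over all W-mappings with weights in $(0,b]$ generated by $n$ projections onto closed convex sets containing $0$, in any Hilbert space containing $H$. For infinite families and $b<1$, the same holds with $(1-b)^{1/3}$ in place of $\delta$.*

*Proof:* Only the last assertion remains. For its lower bound, let $n\to\infty$ on the finite set $Z$; the limit exists by [3]. For its upper bound, take $n\ge(1-b)^{-2/3}$ in Theorem 6(i) and extend the family by identity mappings. ■

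Every projection is a CQ operator. Allowing all CQ operators with the step sizes of [4] does not improve the order.

**Corollary 9.** *Theorem 7 remains true if the generators are*
$$S_k=P_{C_k}(I-\lambda_kA_k^*(I-P_{Q_k})A_k),$$
*where $A_k:X\to Y_k$ is bounded and linear, $\lambda_k>0$, $\lambda_k\|A_k\|^2\le1$, and the closed convex sets $C_k\subset X$ and $Q_k\subset Y_k$ contain $0$.*

*Proof:* The mapping $V_kx=(\sqrt{\lambda_k}A_kx,\ (I-\lambda_kA_k^*A_k)^{1/2}x)$ is a linear isometry of $X$ into $Y_k\times X$. For $K_k=\sqrt{\lambda_k}Q_k\times X$, we have
$$V_k^*P_{K_k}V_k=I-\lambda_kA_k^*(I-P_{Q_k})A_k .$$
Use $V_k$ to write $Y_k\times X=X\oplus X_k$. In the space $X\oplus X_1\oplus\dots\oplus X_n$, we then have $S_k=P_{C_k}P_{K_k}$ on $X$.

Hence $W_n$ agrees on $X$ with a W-mapping of $2n$ projections fixing $0$, with weights $\xi_1,1,\xi_2,1,\dots,\xi_n,1$. Estimates (23) and (24) hold for this mapping with some $m\le2n$. At least $m/2$ of its first $m$ weights are at most $b$, so both lower bounds follow as before. ■

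**Remark 10.** For comparison, we verify the better rate that is available when the sets need not contain a fixed point. The argument uses small rotations, as in [8].

Let $T$ be as in Theorem 6. Put $\theta=\pi/(2J)$ and $(\alpha_k,\beta_k)=\cos^k\theta\,(\cos k\theta,\sin k\theta)$ for $0\le k\le J$. Then $t_k:=(\alpha_{k-1}-\alpha_k)\alpha_k=(\beta_k-\beta_{k-1})\beta_k\ge0$. The mappings
$$V_k(x)=\Big(\alpha_kx,\ \beta_kTx,\ \frac{\|x\|^2-\|Tx\|^2}{J}+\frac J2\sum_{l=1}^kt_l\Big)$$
satisfy
$$\langle V_{k-1}(x)-V_k(x),[V_k]\rangle=\tfrac12t_k\big(\|x-y\|^2-\|[T]\|^2\big)\ge0.$$
So the projection onto the closed convex hull of $V_k(C)$ takes $V_{k-1}(x)$ to $V_k(x)$. The projections onto the subspaces $\{(\sin(k\theta)w,\cos(k\theta)w,0):w\in H\}$, $k=1,\dots,J$, then take $V_J(x)$ to $\cos^{2J}\theta\,Tx$.

Since $\|V_0(x)-x\|\le1/J$, the W-mapping with weights $b$ has error $O(1/J+J(1-b))$. Optimizing over $2J\le n$ gives $O(n^{-1}+(1-b)^{1/2})$.

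**Remark 11.** We do not know whether the logarithm in Theorem 6(ii) is necessary, or whether Theorem 7 has an analogue in dimensions one and two. The sets in Theorem 6 depend on $T$, and we make no claim that their projections are inexpensive to compute.

## References

[1] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems 18 (2002), 441–453.

[3] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math. 5 (2001), 387–404.

[4] J. Deepho, W. Kumam and P. Kumam, *The hybrid extragradient method for the split feasibility and fixed point problems*, IAENG conference proceedings (2014), ISBN 978-988-19252-5-1.

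[5] T. Oikhberg, *Products of orthogonal projections*, Proc. Amer. Math. Soc. 127 (1999), 3659–3669.

[6] R. Alexander, *Lipschitzian mappings and total mean curvature of polyhedral surfaces. I*, Trans. Amer. Math. Soc. 288 (1985), 661–678.

[7] H. Cheng, S. P. Tan and Y. Zheng, *On continuous expansions of configurations of points in Euclidean space*, arXiv:1107.0140 (2011).

[8] A. Goujon, *Universality of certifiably 1-Lipschitz ReLU networks*, arXiv:2611.37762 (2026).

[9] D. Murari, T. Furuya and C.-B. Schönlieb, *Universal approximation by 1-Lipschitz networks: the vector-valued case*, arXiv:2612.03560 (2026).

[10] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations 26 (1977), 347–374.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

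[12] J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt, *Proposed experiment to test local hidden-variable theories*, Phys. Rev. Lett. 23 (1969), 880–884.
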